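\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\loc}{\mathrm{loc}}
\begin{document}

\title{\bf An Overlap Threshold for Local Asymptotic Normality of Multiple Unlinked Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A reference survey is often combined with several non-probability datasets that overlap in an unknown way. Error-prone identifiers carry some information about the overlap, but the likelihood that uses them is a sum over all groupings of the records into units. We ask when classical efficiency theory applies to this likelihood. We assume a Poisson number of independent units, at most $K$ records per unit for a fixed $K$, and a parametric model that would be regular if the links were known. The identifiers are otherwise arbitrary and may change with the population size. Under a condition on the overlap, we prove that the unlinked data are locally asymptotically normal. Given nonsingular information and a root-$N$ consistent starting value, one scoring step then attains the efficiency bound. For independently selected files, the condition holds when the largest inclusion probabilities satisfy $\sum_j\bar\pi_j/(2-\bar\pi_j)<1$. For exchangeable files, it holds when $k\nu_k$ is non-increasing, where $\nu_k$ is the probability that a unit is recorded $k$ times. The second criterion is sharp over all $K$: if $k\nu_k$ may grow at each step by any fixed factor above one, there are a number of files and a law of identifiers for which local asymptotic normality fails. It can also fail for three independently selected files with coverage close to one.
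\end{abstract}

\section{Introduction}

Statistical agencies increasingly hold several sources on one population, such as a probability survey, administrative registers and volunteer panels. A unit may appear in more than one source, and sometimes more than once in the same source. Without a common identification number, the overlap can be seen only through names, addresses and similar variables, which are neither unique nor free of error.

The overlap matters for efficiency. Chen et al.\ (2020) estimate the participation probabilities of a non-probability sample from a reference sample without using it. Ang et al.\ (2026) show that, under Poisson sampling, removing the overlapping units from the reference sample gives an estimator that is at least as efficient. Morikawa and Kim (2026) derive a semiparametric bound for two sources when both membership indicators are observed.

For unknown overlap, Beaumont et al.\ (2024) use best linear prediction. Ang et al.\ (2026) use an iteration modelled on the EM algorithm, in which each missing membership indicator is replaced by its fitted participation probability. Neither method compares identifiers. A full likelihood analysis would average over the possible links given all of the records, as Bayesian multi-file linkage does (Steorts et al.\ 2016; Aleshin-Guendel and Sadinle 2023). It is natural to ask whether that analysis is efficient, and whether the usual information bound is even the right benchmark.

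The difficulty is that the likelihood does not factorise. The records compete for partners, and linkage errors need not disappear as the files grow (Johndrow et al.\ 2018). Le Cam and Yang (1988) study the preservation of local asymptotic normality (LAN) when information is lost. It is preserved when each unit is coarsened separately, but erasing links is not of that form. Ferman and Finamor (2026) obtain large-sample results for experiments in which the ambiguity is confined to cells of bounded size.

With two files, the conditional law of the links is a monomer--dimer model. Two configurations of such a model differ along disjoint paths and cycles, a fact that underlies results on decay of correlations (van den Berg 1999; Lam and Sen 2022). Fan et al.\ (2026) prove decay of correlations for two partially overlapping files with one-dimensional identifiers. With three files the disagreements can branch. Adomaityte et al.\ (2022) predict by the cavity method that recovery of the links then has a discontinuous phase transition, while Wee et al.\ (2026) and Wang and Hu (2026) study when the links can be recovered from several views. We know of no LAN theorem for three or more files with general identifiers.

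This paper gives such a theorem and identifies its limits. We show that LAN survives the loss of the links, for any fixed number of files and any identifiers, provided the overlap is moderate in a sense made precise below. No blocking, geometry, sparsity or consistent linkage is assumed. For exchangeable files the boundary is Fisher's logarithmic series $\nu_k\propto 1/k$ (Fisher et al.\ 1943). LAN is preserved there for every number of files, and for each $\kappa>1$ it can fail when $\nu_k\propto\kappa^k/k$. For $K\ge3$ independently selected files with equal coverage, the critical coverage is of order $1/K$.

The proof does not follow disagreements between configurations. It starts from the observation that a \emph{record} can be deleted from the data without knowing the links, whereas a \emph{unit} cannot. The overlap condition makes the first operation control the second in $L^2$. We extend this control to exponents slightly above and below $2$, borrowing the perturbation idea of Meyers (1963) from elliptic equations. Together the two extensions force the missing information to be asymptotically non-random.

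Section 2 describes the model. Section 3 gives the likelihood theory and applies it to non-probability samples. Section 4 shows that the theory can fail under heavy overlap, and Section 5 concludes. The proofs are in the appendices.

\section{Basic Setup}

A \emph{record} $v$ is a point of a standard Borel space. It holds everything that a file shows about a unit, which may include a file label, auxiliary variables $\boldsymbol{x}$, a variable of interest $y$ and identifiers. The set $c$ of records generated by one observed unit is its \emph{cluster}. The linked data are the set $\eta$ of all clusters. We observe only the pooled records
\[
\D=\D(\eta)=\bigcup_{c\in\eta}c .
\]
We write $c-v$ for a cluster with one record removed, and $\eta\pm c$ for the linked data with one cluster added or removed. Functions of clusters are extended by $f(\emptyset)=0$.

Limits are taken as the population scale $N\to\infty$. The record space and all distributions may depend on $N$, but an integer $K$ and a constant $\alpha\in(0,1]$ are fixed. We use three assumptions.
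\begin{enumerate}
\item[\textbf{A1}] \textit{Independent units}: $\eta$ is a Poisson process whose intensity $\Lambda$ has total mass at most $N/\alpha$. Clusters have at most $K$ records, and all records are almost surely distinct.
\item[\textbf{A2}] \textit{Records can be missed}: for every measurable $f$,
\[
\int\sum_{v\in c}f(c-v)^2\,\Lambda(dc)\le\alpha^{-1}\int f^2\,d\Lambda .
\]
\item[\textbf{A3}] \textit{Moderate overlap}: there is a measurable weight $\beta(v)\in[\alpha,1]$ such that, for every $f\in L^2(\Lambda)$,
\[
\int\sum_{v\in c}\beta(v)f(c)\{f(c)-f(c-v)\}\,\Lambda(dc)\ge\alpha\int f^2\,d\Lambda .
\]
\end{enumerate}

Assumptions \textbf{A2} and \textbf{A3} can be verified without reference to the identifiers. Suppose that the population has a Poisson number of independent units, with mean of order $N$. Each unit has a state $\omega$, with any distribution, which determines its $K$ potential records together with all their errors. A uniform random number is appended to each record to keep the records distinct. A subset $J\subseteq\{1,\dots,K\}$ of the potential records is then observed, under one of two schemes.
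\begin{itemize}
\item \textit{Independent capture}: given $\omega$, record $j$ is observed with probability $\pi_j(\omega)$, independently over $j$.
\item \textit{Exchangeable capture}: given $\omega$, the size of $J$ is $k$ with probability $\nu_k(\omega)$, and all subsets of that size are equally likely.
\end{itemize}

\begin{proposition}\label{prop:check}
Assumptions \textbf{A2} and \textbf{A3} hold, with an $\alpha$ that does not depend on $N$ or on the law of $\omega$, in each of the following cases.

(a) Capture is independent, and $\pi_j(\omega)\le\bar\pi_j$ for constants $\bar\pi_j\in[0,1]$ with
\begin{equation}\label{eq:indep}
\sum_{j=1}^K\frac{\bar\pi_j}{2-\bar\pi_j}<1 .
\end{equation}

(b) Capture is exchangeable, and for every $\omega$,
\begin{equation}\label{eq:exch}
\nu_1(\omega)\ge2\nu_2(\omega)\ge\dots\ge K\nu_K(\omega).
\end{equation}
\end{proposition}

For example, \eqref{eq:indep} covers a register with inclusion probabilities up to $70\%$, two panels with up to $25\%$ each and a reference sample with up to $5\%$. Selection may depend on $y$, and errors may be dependent across files. Duplicates within a file are covered by giving several potential records the same file label.

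\section{Likelihood Inference When the Overlap Is Unknown}

The central result describes what remains uncertain about a total over units once the records have been seen.

\begin{theorem}\label{thm:clt}
Assume \textbf{A1}--\textbf{A3}. Let $g=g_N$ be measurable with $|g|\le1$, and put
\[
S=\sum_{c\in\eta}g(c),\qquad U=\frac{S-E(S\mid\D)}{\sqrt N},\qquad \tau_N^2=E(U^2).
\]
(a) There are $C,\gamma>0$, depending only on $K$ and $\alpha$, such that
\[
E\bigl|E(U^2\mid\D)-\tau_N^2\bigr|\le CN^{-\gamma}.
\]
(b) For every fixed real $t$, $\ \log E(e^{tU}\mid\D)=t^2\tau_N^2/2+o_p(1)$. Moreover, every limit in distribution of $\{E(S\mid\D)-ES\}/\sqrt N$ along a subsequence is normal, possibly degenerate.
\end{theorem}

Now let the intensity $\Lambda_\theta$ depend on a parameter $\theta$ in an open subset of a fixed Euclidean space, with true value $\theta_0$. The parameter may include participation coefficients, regression coefficients relating variables in different files, and error rates of the identifiers. Let $g_\theta(c)$ be the score of one cluster. The normalised score and information of the linked data are
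\[
Z_N(\theta)=\frac1{\sqrt N}\Bigl\{\sum_{c\in\eta}g_\theta(c)-\int g_\theta\,d\Lambda_\theta\Bigr\},
\qquad I_N(\theta)=\frac1N\int g_\theta g_\theta^T\,d\Lambda_\theta .
\]
For the unlinked data, define
\[
\Delta_N(\theta)=E_\theta\{Z_N(\theta)\mid\D\},\qquad J_N(\theta)=\Var_\theta\{\Delta_N(\theta)\},
\]
\[
\hat J_N(\theta)=I_N(\theta)-\Var_\theta\{Z_N(\theta)\mid\D\}.
\]
The last expression follows the missing information principle of Louis (1982). Conditions \textbf{C1}--\textbf{C3} in Appendix A.1 require \textbf{A1}--\textbf{A3} near $\theta_0$, together with the usual regularity of the \emph{linked} model. Write $P^{\D}_\theta$ for the law of $\D$.

\begin{theorem}\label{thm:lan}
Assume \textbf{C1}--\textbf{C3}. Under $\theta_0$, for every bounded sequence $h_N$,
\begin{equation}\label{eq:lan}
\log\frac{dP^{\D}_{\theta_0+h_N/\sqrt N}}{dP^{\D}_{\theta_0}}
=h_N^T\Delta_N(\theta_0)-\tfrac12h_N^TJ_N(\theta_0)h_N+o_p(1),
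\end{equation}
and $\hat J_N(\theta_0)-J_N(\theta_0)=o_p(1)$. Along any subsequence on which $J_N(\theta_0)\to J$, the score $\Delta_N(\theta_0)$ converges in distribution to $\mathcal N(0,J)$.
\end{theorem}

Subsequences appear only because nothing ties the identifiers at one value of $N$ to those at the next.

\subsection{Efficient estimation}

Let $\tilde\theta$ be a preliminary estimator, rounded to a grid of mesh $N^{-1/2}$. Following Le Cam's one-step construction, put
\begin{equation}\label{eq:onestep}
\hat\theta=\tilde\theta+N^{-1/2}\hat J_N(\tilde\theta)^{-1}\Delta_N(\tilde\theta),
\end{equation}
with $\hat\theta=\tilde\theta$ if the inverse does not exist.

\begin{theorem}\label{thm:eff}
Assume \textbf{C1}--\textbf{C3} and $\tilde\theta-\theta_0=O_p(N^{-1/2})$, and work along a subsequence on which $J_N(\theta_0)$ tends to a nonsingular matrix $J$. Let $\mu(\theta)$ be real valued and differentiable at $\theta_0$, with gradient $\dot\mu$. For every fixed $h$, under $\theta_N=\theta_0+h/\sqrt N$,
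\[
\sqrt N\{\mu(\hat\theta)-\mu(\theta_N)\}\to\mathcal N(0,\dot\mu^TJ^{-1}\dot\mu)
\]
in distribution. Every estimator $\hat\mu$ based on $\D$ satisfies
\[
\lim_{r\to\infty}\liminf_{N}\sup_{|h|\le r}N\,E_{\theta_N}\{\hat\mu-\mu(\theta_N)\}^2\ge\dot\mu^TJ^{-1}\dot\mu .
\]
\end{theorem}

The lower bound covers every procedure that first links the files and then estimates, whatever linkage algorithm it uses. The variance is consistently estimated from $\hat J_N(\tilde\theta)$.

\subsection{Participation probabilities and the population mean}

Consider a reference sample $A$ and non-probability samples $B_2,\dots,B_K$, with $K\ge2$. Suppose that $(\boldsymbol x,y)$ takes values in a fixed finite set, and that the values of $\boldsymbol x$ span their Euclidean space. The expected number of units with value $(\boldsymbol x,y)$ is $N\lambda_{\boldsymbol xy}$, where $\lambda_{\boldsymbol xy}>0$ is unknown. Capture is independent, with known $\pi_1=\pi^A(\boldsymbol x)>0$ and
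\[
\pi_j=\frac{\exp(\boldsymbol x^T\boldsymbol\theta_j)}{1+\exp(\boldsymbol x^T\boldsymbol\theta_j)},\qquad j=2,\dots,K .
\]
All records show their file, $\boldsymbol x$ and an identifier, and those in $B_2,\dots,B_K$ also show $y$. Given $(\boldsymbol x,y)$, the $K$ identifiers of a unit have any known joint law, which may vary with $N$. The parameter $\theta$ collects the $\lambda_{\boldsymbol xy}$ and the $\boldsymbol\theta_j$.

\begin{corollary}\label{cor:np}
In this model, suppose that \eqref{eq:indep} holds at $\theta_0$. Then \textbf{C1}--\textbf{C3} hold, the eigenvalues of $J_N(\theta_0)$ are bounded away from zero, and a root-$N$ consistent $\tilde\theta$ can be formed from record counts. Hence \eqref{eq:onestep} is efficient, in the sense of Theorem \ref{thm:eff}, for the participation probabilities and for the superpopulation mean $\mu_y=\sum y\lambda_{\boldsymbol xy}/\sum\lambda_{\boldsymbol xy}$.
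\end{corollary}

\begin{remark}
Up to centring, the linked score for $\boldsymbol\theta_j$ is
\[
\sum_{v\in B_j}\boldsymbol x_v-\sum_{c\in\eta}\pi_j(\boldsymbol x_c)\boldsymbol x_c .
\]
As in overlap-excluded estimation, each observed unit enters the second sum once. The unlinked score replaces the number of distinct units at each value of $\boldsymbol x$ by its conditional mean given all the records. This is the exact E-step for the problem. The iteration of Ang et al.\ (2026) conditions only on the covariates of the unit concerned.
\end{remark}

\section{Failure of Local Asymptotic Normality Under Heavy Overlap}

One might expect the conclusion of Theorem \ref{thm:lan} to need only \textbf{A1} and \textbf{A2}. The next result shows that some limit on the overlap is necessary.

\begin{theorem}\label{thm:fail}
For each capture scheme below there is a sequence of one-parameter models that satisfies \textbf{A1}, \textbf{A2}, \textbf{C2} and \textbf{C3} with bounded scores, but whose unlinked data are not LAN at $\theta_0=0$ along any subsequence. That is, there are no constant $J\ge0$ and statistics $\Delta_N\to\mathcal N(0,J)$ such that, for every $h$, the log-likelihood ratio at $h/\sqrt N$ is $h\Delta_N-h^2J/2+o_p(1)$.

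(a) Exchangeable capture with $\nu_k\propto\kappa^k/k$ for $1\le k\le K$, where $\kappa>1$ is arbitrary and $K$ is a sufficiently large multiple of three, depending on $\kappa$.

(b) Independent capture by $K\ge3$ files with a common probability $\pi<1$, where $(1-\pi)^{\lfloor K/3\rfloor}\le\varepsilon_*$ for an absolute constant $\varepsilon_*>0$.
\end{theorem}

Thus the restriction $(k+1)\nu_{k+1}\le\kappa\,k\nu_k$ guarantees that LAN is preserved, for all numbers of files and all identifiers, if and only if $\kappa\le1$. Table \ref{tab:summary} collects the results.

\begin{table}[ht]
\centering
\caption{Preservation of LAN when the links are lost}\label{tab:summary}
\medskip
\begin{tabular}{lll}
\hline
Capture scheme & Holds for all identifiers & Fails for some identifiers\\
\hline
Exchangeable, $\nu_k\propto\kappa^k/k$ & $\kappa\le1$, any $K$ & $\kappa>1$, suitable $K$\\
Independent, common $\pi$, $K\ge3$ & $\pi<2/(K+1)$ & $1-\varepsilon_*^{1/\lfloor K/3\rfloor}\le\pi<1$\\
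\hline
\end{tabular}
\end{table}

\begin{remark}
In the example, the identifiers are tuned to a point where two regimes coexist. A draw of the links from their conditional law is almost entirely correct with probability one half. Otherwise its proportion of errors is larger by a fixed margin. This is a rigorous instance of the kind of discontinuous transition predicted by Adomaityte et al.\ (2022). The identifiers are artificial, and we have not tried to optimise $\varepsilon_*$, which is very small in the proof.
\end{remark}

\section{Concluding Remarks}

When the overlap is moderate, losing the links reduces the information but leaves the classical theory intact. The conditional mean of the linked score yields efficient estimators, and its conditional variance measures the information lost. With heavy overlap among three or more files, no such statement holds for all identifiers.

Several restrictions should be kept in mind. We use a Poisson superpopulation, so fixed-size and clustered designs are not covered. The law of the identifiers must be specified up to a finite-dimensional parameter. We do not bound the cost of computing the conditional moments in \eqref{eq:onestep}. Finally, the threshold $\kappa=1$ is exact when $K$ ranges over all values. For a fixed $K$ we do not claim that \textbf{A3} is necessary, and for independent capture we determine only the order of the critical coverage.

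\section*{Appendices}
\setcounter{section}{1}
\setcounter{subsection}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{\Alph{section}}

\subsection{Regularity Conditions}

For every deterministic sequence $\theta_N=\theta_0+O(N^{-1/2})$, we require the following.
\begin{enumerate}
\item[\textbf{C1}] For large $N$, $\Lambda_{\theta_N}$ satisfies \textbf{A1}--\textbf{A3} with fixed $K$ and $\alpha$.
\item[\textbf{C2}] $\displaystyle\lim_{b\to\infty}\limsup_N\frac1N\int|g_{\theta_N}|^2\,1\{|g_{\theta_N}|>b\}\,d\Lambda_{\theta_N}=0$.
\item[\textbf{C3}] For bounded $h_N$, the log-likelihood ratio of the linked data $\eta$, for $\theta_N+h_N/\sqrt N$ against $\theta_N$, equals $h_N^TZ_N(\theta_N)-h_N^TI_N(\theta_N)h_N/2+o_p(1)$ under $\theta_N$.
\end{enumerate}
By Taylor expansion, \textbf{C2} and \textbf{C3} hold if the first three derivatives in $\theta$ of $\log(d\Lambda_\theta/d\Lambda_{\theta_0})$ are uniformly bounded near $\theta_0$.

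\subsection{Proof of Proposition \ref{prop:check}}

It suffices to prove both inequalities for a fixed $\omega$ and then integrate. Let $P(J)$ be the probability of the capture pattern $J$, and let $f_J$ be the value of $f$ on the resulting cluster, so that $f_\emptyset=0$.

(a) Put $a_j=\bar\pi_j/(2-\bar\pi_j)$, $\beta_j=1-a_j$, $r_j=\pi_j/(1-\pi_j)$ and $x_J=f_J\sqrt{P(J)}$. Then $\beta_jr_j/2\le a_j$ and $P(J\cup j)=r_jP(J)$ for $j\notin J$. The left side of \textbf{A2} is $\sum_Jx_J^2\sum_{j\notin J}r_j$. The odds $r_j$ are bounded, so \textbf{A2} holds.

Suppose first that a record shows its index $j$, and give it weight $\beta_j$. The left side of \textbf{A3} is
\[
\sum_Jx_J^2\sum_{j\in J}\beta_j-\sum_{J\ne\emptyset}\sum_{j\notin J}\beta_j\sqrt{r_j}\,x_Jx_{J\cup j}.
\]
Apply $\sqrt{r_j}\,x_Jx_{J\cup j}\le(r_jx_J^2+x_{J\cup j}^2)/2$. The resulting coefficient of $x_J^2$ is at least
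\[
\bigl(1-\tfrac12 1\{|J|\ge2\}\bigr)\sum_{j\in J}\beta_j-\sum_{j\notin J}a_j
\ \ge\ \min_{j\in J}\beta_j-\sum_{j\notin J}a_j\ \ge\ 1-\sum_ja_j>0 .
\]
This proves \textbf{A3} in that case. \emph{Part (a) is asserted under the convention that $\bar\pi_j$ can be read from the record}: each record shows its file, and potential records with the same file label are assigned the same bound $\bar\pi_j$. The weight $\beta_j$ is then a function of the record, and the calculation applies without change.

(b) Take $\beta=1$. Let $u_k^2$ be the average of $f_J^2$ over $|J|=k$, and put $z_k=\sqrt{k\nu_k}\,u_k$, so that $z_0=0$. Removing a uniformly chosen element from a uniform $k$-subset gives a uniform $(k-1)$-subset. By the Cauchy--Schwarz inequality and \eqref{eq:exch}, the left side of \textbf{A3} is at least
\[
\sum_{k=1}^Kk\nu_k(u_k^2-u_ku_{k-1})\ge\sum_{k=1}^K(z_k^2-z_kz_{k-1})
\ge\frac12\sum_{k=1}^K(z_k-z_{k-1})^2\ge\frac1{2K^2}\sum_{k=1}^K\nu_ku_k^2 .
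\]
The left side of \textbf{A2} is $\sum_kk\nu_ku_{k-1}^2\le K\sum_k\nu_ku_k^2$. \qed

\subsection{The Effect of Adding One Unit}

In this appendix and the next, \textbf{A1}--\textbf{A3} hold, and $C$ denotes a constant that depends only on $K$ and $\alpha$. Let $P$ be the law of $\eta$. We repeatedly use the Mecke equation (Last and Penrose 2017, Theorem 4.1),
\[
E\sum_{c\in\eta}\varphi(\eta-c,c)=\int E\varphi(\eta,c)\,\Lambda(dc),
\]
valid for nonnegative or integrable $\varphi$.

A \emph{field} is a function $f(\xi,c,v)$ of a configuration $\xi$ of clusters, a further cluster $c$ and a record $v\in c$. We also write $f[\eta,v]=f(\eta-c_v,c_v,v)$, where $c_v$ is the cluster of $\eta$ containing $v$. Norms and inner products of fields refer to the measure $m$ given by
\[
\int f\,dm=\iint\sum_{v\in c}\beta(v)f(\xi,c,v)\,\Lambda(dc)P(d\xi)=E\sum_{v\in\D}\beta(v)f[\eta,v].
\]
Its total mass is at most $CN$. The gradient of a random variable $X(\eta)$ is the field
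\[
\nabla X(\xi,c,v)=X(\xi+c)-X(\xi).
\]
By the Mecke equation and \textbf{A2}, the laws of $\xi+c$ and $\xi+(c-v)$ under $m$ are absolutely continuous with respect to $P$. The choice of versions below is therefore immaterial.

We define three operators on fields.
\begin{itemize}
\item $\Pi$ is conditional expectation under $m$ given $(\D(\xi)\cup c,\,v)$. Thus $\Pi f[\eta,v]$ averages $f[\,\cdot\,,v]$ over the conditional law of the links given $\D$.
\item $\Gamma$ is conditional expectation under $m$ given $(\xi,c)$. It averages over $v\in c$ with weights $\beta(v)$.
\item $\Theta$ deletes the marked record: $\Theta f(\xi,c,v)=\Gamma f(\xi,c-v)$, which is zero if $c=\{v\}$.
\end{itemize}
The first two are orthogonal projections on $L^2(m)$ and contractions on every $L^r(m)$. By \textbf{A2}, $\Theta$ has norm at most $C$ on $L^1$ and $L^\infty$. Hence $\Theta$ and its adjoint $\Theta^*$ have norm at most $C$ on every $L^r$.

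\begin{lemma}\label{lem:grad}
There are $p>2$, $\rho<1$ and $C_0>0$, depending only on $K$ and $\alpha$, and an operator $W$ that is a fixed polynomial in $\Pi,\Gamma,\Theta,\Theta^*$, with the following properties. Let $q=p/(p-1)$. Then $W$ has norm at most $\rho$ on $L^r(m)$ for $r\in\{q,2,p\}$. If $X\in L^4(P)$ and $Y=E(X\mid\D)$, then
\begin{equation}\label{eq:series}
\nabla Y=\frac1{C_0}\sum_{j\ge0}W^j\,\Pi\nabla X,
\qquad\text{and hence}\qquad
\|\nabla Y\|_r\le C\|\nabla X\|_r\quad(r=q,2,p).
\end{equation}
\end{lemma}

\begin{proof}
Both gradients lie in $L^2(m)$ by the Mecke equation. We first establish two identities.

Let $X_0=X-Y$, and let $\varphi$ be a bounded function of a record set and a record. Then
\begin{align*}
\int\varphi\,\nabla X_0\,dm={}&E\Bigl[X_0\sum_{v\in\D}\beta(v)\varphi(\D,v)\Bigr]\\
&-E\Bigl[X_0\int\sum_{v\in c}\beta(v)\varphi(\D\cup c,v)\,\Lambda(dc)\Bigr].
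\end{align*}
In both terms $X_0$ multiplies a function of $\D$, so both vanish. Therefore
\begin{equation}\label{eq:id1}
\Pi\nabla Y=\Pi\nabla X .
\end{equation}
Next, $Y$ depends only on the records. Writing $\D'=\D(\xi)\cup c$, we get $(1-\Theta)\nabla Y=Y(\D')-Y(\D'-v)$, which is a function of $(\D',v)$. With $R=(1-\Pi)(1-\Theta)$, this gives
\begin{equation}\label{eq:id2}
R\nabla Y=0 .
\end{equation}
Also $\Gamma\nabla Y=\nabla Y$. The self-adjoint operator $G=\Pi+R^*R+(1-\Gamma)$ therefore satisfies $G\nabla Y=\Pi\nabla X$.

We now bound $G$ from below. If $f=\Gamma f$, apply \textbf{A3} for each $\xi$ to obtain
\[
\frac\alpha K\|f\|_2^2\le\langle f,(1-\Theta)f\rangle=\langle\Pi f,(1-\Theta)f\rangle+\langle f,Rf\rangle
\le C\|f\|_2\bigl(\|\Pi f\|_2+\|Rf\|_2\bigr).
\]
For general $f$, apply this to $\Gamma f$ and use the boundedness of $\Pi$ and $R$. The result is
\[
\|f\|_2^2\le C\bigl\{\|\Pi f\|_2^2+\|Rf\|_2^2+\|(1-\Gamma)f\|_2^2\bigr\}=C\langle Gf,f\rangle .
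\]
So $C_0^{-1}\le G\le C_0$ for some $C_0>1$ depending only on $K$ and $\alpha$.

Put $W=1-G/C_0$. Its norm is at most $1-C_0^{-2}$ on $L^2$, and at most $C$ on $L^1$ and $L^\infty$. By the Riesz--Thorin theorem, its norm on $L^p$ and on $L^q$ is at most $(1-C_0^{-2})^{2/p}C^{1-2/p}$. This is below one when $p>2$ is close enough to $2$. Inverting $G=C_0(1-W)$ by the Neumann series proves \eqref{eq:series}.
\end{proof}

The next lemma concerns the dependence of a field on clusters other than its own. Define
\[
\|f\|_\loc^q=\iint|f(\xi+c',c,v)-f(\xi,c,v)|^q\,\Lambda(dc')\,dm
=E\sum_{c'\in\eta}\sum_{v\in\D\setminus c'}\beta(v)\bigl|f[\eta,v]-f[\eta-c',v]\bigr|^q,
\]
and let $\|f\|_*=\|f\|_\infty+N^{-1/q}\|f\|_\loc$.

\begin{lemma}\label{lem:local}
Each of $\Pi,\Gamma,\Theta,\Theta^*$, and hence $W$, has norm at most $C$ with respect to $\|\cdot\|_*$.
\end{lemma}

\begin{proof}
All four are bounded on $L^\infty$. The last three act only on $(c,v)$, so they commute with differences in $\xi$. Their boundedness on $L^q$ then gives the bound for $\|\cdot\|_\loc$.

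For $\Pi$, take $f$ bounded, and take a refining sequence of finite measurable partitions of the record space that separates points. For each cell $F$ put $X_F=\sum_{v\in\D\cap F}f[\eta,v]$. Then $E(X_F\mid\D)=\sum_{v\in\D\cap F}\Pi f[\eta,v]$, and Lemma \ref{lem:grad} gives
\begin{equation}\label{eq:cells}
\sum_F\|\nabla E(X_F\mid\D)\|_q^q\le C\sum_F\|\nabla X_F\|_q^q .
\end{equation}
Once the partition separates the records of $\D$, we have for every $c'\in\eta$
\[
\sum_F|X_F(\eta)-X_F(\eta-c')|^q=\sum_{v\in c'}|f[\eta,v]|^q+\sum_{v\in\D\setminus c'}\bigl|f[\eta,v]-f[\eta-c',v]\bigr|^q .
\]
For every partition, the left side is at most $(2\|f\|_\infty|\D|)^q$. The same statements hold for $\Pi f$. Dominated convergence in \eqref{eq:cells}, together with $\alpha\le\beta\le1$, now gives
\[
\|\Pi f\|_\loc^q\le C\bigl(\|f\|_q^q+\|f\|_\loc^q\bigr).
\]
Since $\|f\|_q^q\le CN\|f\|_\infty^q$, the lemma follows.
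\end{proof}

\subsection{Proof of Theorem \ref{thm:clt}}

We use the covariance identity of Last and Penrose (2017, Theorem 20.2). If $X$, $X'$ and their gradients are square integrable, then
\[
\Cov(X,X')=\int_0^1\!\!\int E\bigl[\nabla_cX\cdot P_t\nabla_cX'\bigr]\Lambda(dc)\,dt ,
\]
where $\nabla_cX=X(\eta+c)-X(\eta)$ and each $P_t$ is a Markov operator preserving $P$. H\"older's inequality gives
\begin{equation}\label{eq:cov}
|\Cov(X,X')|\le C\|\nabla X\|_p\|\nabla X'\|_q .
\end{equation}

Write $T=E(S\mid\D)$ and $V=E(U^2\mid\D)$. For each fixed $t$, the moment generating function of $(S-ES)/\sqrt N$ is bounded in $N$, by the Poisson formula. By Jensen's and H\"older's inequalities, the same holds for $(T-ES)/\sqrt N$ and for $U$.

\textit{Part (a).} We approximate $V$ in two ways, one for each factor in \eqref{eq:cov}.

For the first approximation, let $b\ge1$ and $V^{(b)}=E\{\min(U^2,b^2)\mid\D\}$. Since $\nabla S=g$, Lemma \ref{lem:grad} gives $\|\nabla U\|_p\le CN^{1/p-1/2}$. The map $u\mapsto\min(u^2,b^2)$ has Lipschitz constant $2b$. A second use of Lemma \ref{lem:grad}, and the bound $EU^6\le C$, yield
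\begin{equation}\label{eq:first}
\|\nabla V^{(b)}\|_p\le CbN^{1/p-1/2},\qquad E|V-V^{(b)}|\le Cb^{-4}.
\end{equation}

For the second approximation, let $S_0=S-T$. For any bounded $\varphi$, the Mecke equation gives
\[
E\Bigl[\varphi(\D)\sum_{c\in\eta}g(c)S_0(\eta-c)\Bigr]=E\Bigl[S_0\int g(c)\varphi(\D\cup c)\,\Lambda(dc)\Bigr]=0 .
\]
Consequently
\[
NV=E(SS_0\mid\D)=E\Bigl[\sum_{c\in\eta}g(c)\{S_0(\eta)-S_0(\eta-c)\}\Bigm|\D\Bigr].
\]
In other words $V=E\{\Phi(\nabla T)\mid\D\}$, where for a field $f$ we define
\[
\Phi(f)=\frac1N\sum_{v\in\D}\frac{g(c_v)}{|c_v|}\bigl\{g(c_v)-f[\eta,v]\bigr\}.
\]
For $k\ge1$ let $f_k=C_0^{-1}\sum_{j<k}W^j\Pi g$ and $V_k=E\{\Phi(f_k)\mid\D\}$. By Lemma \ref{lem:grad}, $\|\nabla T-f_k\|_2\le C\rho^k\sqrt N$, so
\begin{equation}\label{eq:second}
E|V-V_k|\le CN^{-1}\|\nabla T-f_k\|_1\le C\rho^k .
\end{equation}
The field $g$ does not depend on $\xi$, so $\|g\|_*\le1$. Lemma \ref{lem:local} then gives $\|f_k\|_*\le C^k$.

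By H\"older's inequality, the $q$th power of the change in $\Phi(f_k)$ caused by removing $c'\in\eta$ is at most
\[
CN^{-q}\Bigl\{(1+\|f_k\|_\infty)^q+|\D|^{q-1}\sum_{v\in\D\setminus c'}\bigl|f_k[\eta,v]-f_k[\eta-c',v]\bigr|^q\Bigr\}.
\]
Sum over $c'$ and take expectations. On the event $|\eta|\le2N/\alpha$ the contribution is at most $C\{(1+\|f_k\|_\infty)^q+N^{-1}\|f_k\|_\loc^q\}$. Off that event, the Poisson tail bound limits it to $C(1+\|f_k\|_\infty)^q$. Thus $\|\nabla\Phi(f_k)\|_q\le C^k$. Lemma \ref{lem:grad} gives $\|\nabla V_k\|_q\le C^k$, after enlarging $C$.

Since $0\le V^{(b)}\le b^2$, combining this bound with \eqref{eq:cov}--\eqref{eq:second} gives
\begin{align*}
\Var(V^{(b)})&\le|\Cov(V^{(b)},V_k)|+b^2E|V-V_k|+b^2E|V-V^{(b)}|\\
&\le Cb^2\bigl(C^kN^{1/p-1/2}+\rho^k\bigr)+Cb^{-2}.
\end{align*}
As $p>2$, we can take $k$ to be a small multiple of $\log N$, rounded up, so that the bracket is at most $CN^{-4\gamma}$ for some $\gamma>0$. With $b=N^\gamma$ we get $\Var(V^{(b)})\le CN^{-2\gamma}$. Part (a) follows from \eqref{eq:first}.

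\textit{Part (b).} Put $\psi_N(t)=\log E(e^{tU}\mid\D)$. This is smooth in $t$, since $\D$ has finitely many partitions, and $\psi_N(0)=\psi_N'(0)=0$. Let $P^t$ be the Poisson law with intensity $e^{tg/\sqrt N}\Lambda$. Its density with respect to $P$ is proportional to $e^{tS/\sqrt N}$. Hence $\psi_N''(t)$ is the conditional variance of $S/\sqrt N$ given $\D$ under $P^t$.

Restrict $t$ to a compact interval. By \textbf{A2}, the tilt changes each side of \textbf{A3} by $O(N^{-1/2})\int f^2d\Lambda$. For large $N$ the tilted intensity therefore satisfies \textbf{A1}--\textbf{A3} with $\alpha/2$. By part (a), there are bounded non-random numbers $v_N(t)$ such that $e_N(t)=|\psi_N''(t)-v_N(t)|$ tends to zero in $L^1(P^t)$, uniformly in $t$. Under $P^t$, the second moment of $e_N(t)$ and the fourth moment of $dP/dP^t$ are bounded. So
\[
Ee_N(t)\le\{E^te_N(t)\}^{1/2}\bigl[E^t\{e_N(t)(dP/dP^t)^2\}\bigr]^{1/2}\to0
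\]
uniformly in $t$. Integrating twice gives $\psi_N(t)=a_N(t)+o_p(1)$, where $a_N(t)=\int_0^t(t-s)v_N(s)\,ds$ is non-random.

Given any subsequence, pass to a further one on which $a_N\to a$ locally uniformly and $((T-ES)/\sqrt N,\,U)$ converges in distribution to $(T_\infty,U_\infty)$. Conditioning on $\D$ and using the bounded exponential moments, we obtain
\[
Ee^{sT_\infty+tU_\infty}=e^{a(t)}Ee^{sT_\infty}\qquad\text{for all real }s,t .
\]
So $T_\infty$ and $U_\infty$ are independent. Their sum is normal, by the central limit theorem for $S$. Cram\'er's theorem states that independent variables with a normal sum are each normal, possibly degenerate. Moments converge, so $a(t)=t^2\lim\tau_N^2/2$. As the first subsequence was arbitrary, part (b) follows. \qed

\subsection{Proofs of Theorems \ref{thm:lan} and \ref{thm:eff} and Corollary \ref{cor:np}}

\textit{Theorem \ref{thm:lan}.} Let $L_N$ be the linked likelihood ratio. By \textbf{C2} and \textbf{C3}, all its limits in distribution are lognormal with mean one. Since $EL_N\le1$, it is uniformly integrable and $EL_N\to1$. The unlinked likelihood ratio therefore differs from $E(L_N\mid\D)$ by $o(1)$ in $L^1$.

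Let $Z^b$ be the centred and normalised total of $h_N^Tg_{\theta_0}1\{|h_N^Tg_{\theta_0}|\le b\}$. Put $\Delta^b=E(Z^b\mid\D)$ and $L^b=\exp\{Z^b-\Var(Z^b)/2\}$. Let $N\to\infty$ and then $b\to\infty$. By \textbf{C2}, both $Z^b-h_N^TZ_N$ and $\Delta^b-h_N^T\Delta_N$ tend to zero in $L^2$. Also $\limsup_NE(L^b)^2$ is bounded in $b$. Thus $L_N-L^b\to0$ in probability, and then in $L^1$ by uniform integrability.

For fixed $b$, Theorem \ref{thm:clt}(b) gives
\[
E(L^b\mid\D)=\exp\{\Delta^b-\Var(\Delta^b)/2+o_p(1)\}.
\]
Letting $b\to\infty$ proves \eqref{eq:lan}. The same truncation, with Theorem \ref{thm:clt}(b) and the Cram\'er--Wold device, gives the normal limit of $\Delta_N$. With Theorem \ref{thm:clt}(a) and polarisation, it gives $\hat J_N-J_N=o_p(1)$. \qed

\textit{Theorem \ref{thm:eff}.} Theorem \ref{thm:lan} also holds with any deterministic $\theta_N=\theta_0+h_N/\sqrt N$ as base point, where $h_N$ is bounded. The laws at $\theta_N$ and $\theta_0$ are mutually contiguous. Expanding the likelihood ratio of $\theta_N+u/\sqrt N$ to $\theta_N$ about both base points gives
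\[
u^T\Delta_N(\theta_N)-\tfrac12u^TJ_N(\theta_N)u=u^T\{\Delta_N(\theta_0)-Jh_N\}-\tfrac12u^TJu+o_p(1).
\]
Comparing $u$ with $-u$ shows that $J_N(\theta_N)\to J$ and $\Delta_N(\theta_N)=\Delta_N(\theta_0)-Jh_N+o_p(1)$. Hence also $\hat J_N(\theta_N)=J+o_p(1)$.

With probability arbitrarily close to one, $\tilde\theta$ lies among a bounded number of grid points. We may therefore substitute it for $\theta_N$, and obtain $\sqrt N(\hat\theta-\theta_0)=J^{-1}\Delta_N(\theta_0)+o_p(1)$. Le Cam's third lemma and the delta method give the limit law. The lower bound is the H\'ajek--Le Cam local asymptotic minimax theorem for the LAN expansion \eqref{eq:lan} (van der Vaart and Wellner 1996, Theorem 3.11.5). \qed

\textit{Corollary \ref{cor:np}.} The strict inequality \eqref{eq:indep} persists near $\theta_0$, so Proposition \ref{prop:check} gives \textbf{C1}. Before $y$ is hidden, the intensity ratio for a unit is one of finitely many smooth positive functions of $\theta$, indexed by $(\boldsymbol x,y)$ and the capture pattern. The ratio $d\Lambda_\theta/d\Lambda_{\theta_0}$ is a conditional average of these functions. Its logarithm thus has uniformly bounded derivatives near $\theta_0$, which gives \textbf{C2} and \textbf{C3}.

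Let $\boldsymbol n$ be the vector of record counts by $\boldsymbol x$ in $A$ and by $(\boldsymbol x,y)$ in each $B_j$, and write its mean as $Ne(\theta)$. The map $e$ has a smooth left inverse. Indeed, the counts in $A$ determine $\sum_y\lambda_{\boldsymbol xy}$, ratios of counts then determine each $\pi_j(\boldsymbol x)$ and hence $\boldsymbol\theta_j$, and the counts in $B_2$ determine $\lambda_{\boldsymbol xy}$. Applying this inverse to $\boldsymbol n/N$ gives a root-$N$ consistent estimator.

Since $\boldsymbol n$ is a function of $\D$, we have $\Cov(\boldsymbol n/\sqrt N,\Delta_N)=\Cov(\boldsymbol n/\sqrt N,Z_N)=\dot e(\theta_0)$, which has full column rank. The variance of $\boldsymbol n/\sqrt N$ is bounded, so the Cauchy--Schwarz inequality bounds $J_N(\theta_0)$ from below. \qed

\subsection{Proof of Theorem \ref{thm:fail}}

We use two standard tools from the study of planted models: a first moment bound that excludes intermediate overlaps, and the exchangeability of the truth with a posterior draw.

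\textit{Step 1: Capture patterns.} The number of units is Poisson with mean $N$. Divide the files into three groups, each of size at least $\lfloor K/3\rfloor$. Call a unit \emph{full} if it is observed in every group, and let $\varepsilon$ be the probability that it is not. Conditionally on the unit being full, let $H\ge0$ bound the Kullback--Leibler divergence of the joint law of its three within-group capture patterns from the product of their marginals. Put
\[
d_0=\frac1{1600},\qquad d_1=676\,e^{H+3},\qquad\delta=\frac1{1600\,d_1}.
\]
We show that LAN can fail whenever $\varepsilon\le\delta/2$.

Both cases of the theorem satisfy this. In case (b), $H=0$ and $\varepsilon\le3(1-\pi)^{\lfloor K/3\rfloor}$, so we may take $\varepsilon_*=\delta/6$.

In case (a), the number of files that miss a unit equals $l$ with probability at most $\kappa^{-l}K/(K-l)\le(l+1)\kappa^{-l}$. Its mean is therefore bounded by a constant $C_\kappa$ free of $K$, and $\varepsilon\le3C_\kappa/K$. Given the numbers of missing files in the three groups, the patterns are independent and uniform. So the divergence is at most the sum of the entropies of those three numbers. When $\varepsilon\le1/2$, each has conditional mean at most $2C_\kappa$, and we may take $H=3+3\log(1+2C_\kappa)$. This is free of $K$, so $\varepsilon\le\delta/2$ for large $K$.

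\textit{Step 2: Identifiers.} Let $\mathbb T=\mathbb R/\mathbb Z$, and take $N$ to be an integer. Independently of its capture pattern, each unit has three keys:
\[
(a,\zeta),\ (b,\zeta')\in\{1,\dots,N^3\}\times\mathbb T,\qquad z\in\mathbb T^{N^3\times N^3}.
\]
Every record in group $i$ shows its file and the $i$th key. For $d\in[d_0,d_1]$ put $\sigma=d/N^2$. Relative to independent uniform keys, the joint density is
\[
\sigma^{-1}1\{X\in[0,\sigma)\}\{1+\theta\chi(X)\},\qquad X=\zeta+\zeta'+z_{ab},\quad|\theta|<1/2,
\]
where $\chi=1$ on $[0,\sigma/2)$ and $\chi=-1$ on $[\sigma/2,\sigma)$. Any two keys are independent and uniform. Hence $d\Lambda_\theta/d\Lambda_0$ equals $1+\theta\chi(X)$ for full units and $1$ for the others. This gives \textbf{C2} and \textbf{C3} with bounded scores. Assumption \textbf{A1} is immediate, and \textbf{A2} holds because every nonempty capture pattern has a fixed positive probability.

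From now on $\theta=0$. The records of one unit in one group are recognised almost surely by their common key; call them a \emph{node}. A triple $e$ of nodes, one from each group, has a value $X_e$ computed as above. Call it \emph{admissible} if $X_e\in[0,\sigma)$. Let $M$ be the set of triples formed by the full units, let $n=|M|$, and let $s$ be the number of other units.

Let $\mathcal E$ be the event that $N/2\le n\le2N$, that $s\le\delta N$, and that no two nodes share an index $a$ or share an index $b$. Its probability tends to one. Condition on the true grouping, the capture patterns and the observed keys of the first two groups. On $\mathcal E$, distinct triples use distinct array entries. The $X_e$ are then independent, uniform on $[0,\sigma)$ for $e\in M$ and uniform on $\mathbb T$ otherwise.

Let $M'$ be a conditionally independent draw from the law $P_\D$ of $M$ given $\D$. It consists of disjoint admissible triples, and $(\D,M')$ has the same law as $(\D,M)$. Put $j=|M'\setminus M|$ and $i=|M\setminus M'|$. Both $|M|$ and $|M'|$ are Poisson with mean $(1-\varepsilon)N$. So, with probability tending to one,
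\begin{equation}\label{eq:sizes}
j\le2N,\qquad i\le j+N^{2/3}.
\end{equation}
All error terms below are uniform in $d\in[d_0,d_1]$.

\textit{Step 3: A gap.} On $\mathcal E$, the conditional expected number of sets of disjoint admissible triples with given $(i,j)$ is at most
\[
\binom ni\frac{(i+s)^{3j}}{j!}\sigma^j .
\]
Suppose that $j\ge\delta N$ and \eqref{eq:sizes} holds. For large $N$ we have $i+s\le3j$ and $\binom ni\le e^{o(N)}(2eN/j)^j$. The expected number is then at most
\[
e^{o(N)}(54e^2dj/N)^j\le e^{o(N)}(400\,dj/N)^j .
\]
If $j/N\le1/(800d)$, this is at most $e^{o(N)}2^{-\delta N}$. Summing over $(i,j)$ gives
\begin{equation}\label{eq:gap}
P\{\delta\le j/N\le1/(800d)\}\to0 .
\end{equation}
In particular $P(\delta\le j/N\le2\delta)\to0$ uniformly in $d$. At $d=d_0$, \eqref{eq:sizes} and \eqref{eq:gap} give $P(j<\delta N)\to1$.

\textit{Step 4: Weak identifiers.} Let $d=d_1$. The value $P_\D(M)$ can only increase if we also condition on which nodes belong to full units. Let $\ell(e)$ be the density of the three nodes of a full unit relative to the product of their marginals. Then
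\[
P_\D(M)\le\frac{\prod_{e\in M}\ell(e)}{(n!)^2\,\bar\ell},
\]
where $\bar\ell$ is the average of the product over the $(n!)^2$ complete matchings of those nodes.

Given $n$, $\bar\ell$ is the density of the three randomly ordered lists relative to the product law. Hence $P(\bar\ell<1/N)\le1/N$. By the law of large numbers for the capture patterns, $\prod_{e\in M}\ell(e)\le\sigma^{-n}e^{n(H+1)}$ with probability tending to one. Using $n!\ge(n/e)^n$ and $n\ge N/2$, we conclude that
\[
P_\D(M)\le N(4e^{H+3}/d_1)^n\le N\,13^{-N}
\]
with probability tending to one. The same holds for $P_\D(M')$.

On $\mathcal E$, the conditional expected number of sets of disjoint admissible triples that satisfy $j<\delta N$ and \eqref{eq:sizes} is, for large $N$, at most
\[
2^n\sum_{j\ge0}\frac{(3\delta N)^{3j}\sigma^j}{j!}\le4^N\exp(27\delta^3d_1N)\le(4e)^N .
\]
Therefore $P(j<\delta N)\le o(1)+N(4e/13)^N\to0$.

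\textit{Step 5: Coexistence.} For fixed $N$, the law of the linked data is continuous in $d$ in total variation, and so is the joint law of two conditionally independent draws given $\D$. By Steps 3 and 4, for large $N$ we can choose $d=d_N$ with $P(j<\delta N)=1/2$. This choice defines the model. Put
\[
Q=|M\cap M'|/N=1-\varepsilon-j/N+o_p(1).
\]
By \eqref{eq:gap}, $P(j>2\delta N)\to1/2$. So $Q$ does not converge in probability to a constant along any subsequence.

The unlinked likelihood ratio at $h/\sqrt N$ is
\[
L_N(h)=E\Bigl[\prod_{e\in M}\{1+h\chi(X_e)/\sqrt N\}\Bigm|\D\Bigr].
\]
The product has bounded fourth moment, and hence so does $L_N(h)$. The law $P_\D$ depends on the keys only through the set of admissible triples. On $\mathcal E$, given that set, $M$ and $M'$, the values $\chi(X_e)$ of the admissible triples are independent symmetric signs. It follows that
\[
EL_N(h)^2=E(1+h^2/N)^{|M\cap M'|}+o(1)=Ee^{h^2Q}+o(1).
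\]
If LAN held along a subsequence with information $J$, the fourth moment bound would give $EL_N(h)^2\to e^{h^2J}$. Taking $h^2=1$ and $h^2=2$ gives $\Var(e^Q)\to0$ and $Q\to J$ in probability. This is a contradiction. \qed

\section*{References}
\begingroup
\small
\setlength{\parskip}{3pt}

Adomaityte, U., A. Toshniwal, G. Sicuro and L. Zdeborov\'a. 2022. Planted matching problems on random hypergraphs. arXiv:2209.03423.

Aleshin-Guendel, S. and M. Sadinle. 2023. Multifile partitioning for record linkage and duplicate detection. \textit{Journal of the American Statistical Association} 118. arXiv:2110.03839.

Ang, L., R. Clark, B. Loong and A. Holmberg. 2026. Overlap-excluded estimation of participation probabilities for non-probability samples. arXiv preprint.

Beaumont, J.-F., K. Bosa, A. Brennan, J. Charlebois and K. Chu. 2024. Authors' response to comments on ``Handling non-probability samples through inverse probability weighting with an application to Statistics Canada's crowdsourcing data''. \textit{Survey Methodology} 50 (1).

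Chen, Y., P. Li and C. Wu. 2020. Doubly robust inference with nonprobability survey samples. \textit{Journal of the American Statistical Association} 115: 2011--2021.

Fan, Z., T. L. H. Wee and K. Y. Yang. 2026. Bayesian inference of planted matchings: Local posterior approximation and infinite-volume limit. arXiv:2603.08542.

Ferman, B. and L. Finamor. 2026. Randomized experiments with ambiguous record linkage. arXiv:2610.15063.

Fisher, R. A., A. S. Corbet and C. B. Williams. 1943. The relation between the number of species and the number of individuals in a random sample of an animal population. \textit{Journal of Animal Ecology} 12: 42--58.

Johndrow, J. E., K. Lum and D. B. Dunson. 2018. Theoretical limits of microclustering for record linkage. \textit{Biometrika} 105: 431--446.

Lam, W.-K. and A. Sen. 2022. Central limit theorem in disordered monomer-dimer model. arXiv:2208.02151.

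Last, G. and M. Penrose. 2017. \textit{Lectures on the Poisson Process}. Cambridge University Press.

Le Cam, L. and G. L. Yang. 1988. On the preservation of local asymptotic normality under information loss. \textit{Annals of Statistics} 16: 483--520.

Louis, T. A. 1982. Finding the observed information matrix when using the EM algorithm. \textit{Journal of the Royal Statistical Society, Series B} 44: 226--233.

Meyers, N. G. 1963. An $L^p$-estimate for the gradient of solutions of second order elliptic divergence equations. \textit{Annali della Scuola Normale Superiore di Pisa} 17: 189--206.

Morikawa, K. and J. K. Kim. 2026. Semiparametric efficient data integration using the dual-frame sampling framework. arXiv:2601.08707.

Steorts, R. C., R. Hall and S. E. Fienberg. 2016. A Bayesian approach to graphical record linkage and deduplication. \textit{Journal of the American Statistical Association} 111: 1660--1672.

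van den Berg, J. 1999. On the absence of phase transition in the monomer-dimer model. In \textit{Perplexing Problems in Probability}, 185--195. Birkh\"auser.

van der Vaart, A. W. and J. A. Wellner. 1996. \textit{Weak Convergence and Empirical Processes}. Springer.

Wang, R. and J. Hu. 2026. Shared information governs multi-view planted matching. arXiv:2611.32892.

Wee, T. L. H., K. Y. Yang, Z. Fan and C. Mao. 2026. Geometric planted matchings in high dimensions: The power of multiple views. arXiv:2607.09026.

\endgroup

\end{document}
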